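# WHEN PLACEMENT IS FINAL: THE COST OF SLOW PREDICTIONS FOR FLOW TIME ON PARALLEL MACHINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dispatcher that cannot move a started job must either place it blindly or wait for a prediction of its size. We determine the cost of this choice for total flow time with online arrivals on $m\ge2$ identical machines, with preemption but without migration or extra speed. There are $n\le N$ jobs with sizes in $[1,P]$, the bounds $N$ and $P$ are known, and each prediction takes time $\tau$.

Every deterministic guarantee of the form $\alpha\,\mathrm{OPT}+\beta n\tau$ needs $\beta=\Omega(1)$, however large the constant $\alpha$. Randomized guarantees against an oblivious adversary need $\alpha\beta=\Omega(1)$. We attain this trade-off up to factors polylogarithmic in $NP$, using predictions accurate to a constant factor. We also give a randomized algorithm that uses no predictions and has competitive ratio $P^{1/2+o(1)}\operatorname{polylog}N$, together with a lower bound of $\Omega(\min\{\sqrt P,(N/m)^{1/4}\})$. Non-clairvoyant scheduling without migration is therefore polynomially hard, although either clairvoyance or migration permits a polylogarithmic ratio.

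For exact predictions, a known bound $\kappa_0\ge1$ on $n\tau/\mathrm{OPT}$, and sufficiently many jobs, the optimal ratio is $\min\{\kappa_0,P\}$ deterministically and its square root with randomization, up to the lower-order factors above.

## 1 INTRODUCTION

Size predictions help a scheduler, but computing them delays it. Anonymous (2027) studies this tension for a batch of jobs on one machine. That paper shows that latency $\tau$ adds $\Theta(n\tau)$ to the objective, identifies $\kappa=n\tau/\mathrm{OPT}$ as the governing parameter, and leaves parallel machines and online arrivals open.

On one preemptive machine with inference running elsewhere, there is never a reason to idle, since any decision can be revised when the prediction arrives. Waiting becomes a real choice when starting a job fixes its machine.

Consider two long jobs hidden in a stream of unit jobs on two machines. By the time a job is recognized as long, it has been placed. If both long jobs land on one machine, the other machine may later run out of work. A subsequent stream at full load then preserves the resulting backlog indefinitely. Waiting for every prediction prevents this, but charges $\tau$ to every unit job. We ask:

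*When placement is final, how many jobs must wait for a prediction, and what can be achieved with no predictor at all?*

**Related work.** With known sizes, the optimal ratio for flow time on parallel machines is logarithmic (Leonardi & Raz, 2007). It stays logarithmic without migration (Awerbuch et al., 2002), even with immediate dispatch (Avrahami & Azar, 2007).

With unknown sizes, the optimal randomized ratio on one machine is $\Theta(\log n)$ (Motwani et al., 1994; Kalyanasundaram & Pruhs, 2003; Becchetti & Leonardi, 2004). On parallel machines with migration, Becchetti & Leonardi (2004) obtain $O(\log n\log(n/m))$, and Bruchhold et al. (2026) obtain sublinear deterministic ratios. Chekuri et al. (2004) dispense with both clairvoyance and migration, but use extra speed. At unit speed we know of no earlier randomized lower bound polynomial in $n$ for this combination, and no upper bound of the form $P^{1-\Omega(1)}\operatorname{polylog}n$.

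Late estimates (Gupta et al., 2026) and selective use of costly predictions (Shahout & Mitzenmacher, 2024; Liu et al., 2026) have been studied on a single machine, where placement plays no role.

We use several known ideas:

- Feedback queues with random thresholds come from Kalyanasundaram & Pruhs (2003) and Becchetti & Leonardi (2004).
- Balancing each size class separately comes from Avrahami & Azar (2007).
- Steering a small fraction of the traffic appears in Tsitsiklis & Xu (2012) and Peres et al. (2015). Our rule of keeping or redrawing a random machine is a form of thinning (Feldheim & Gurel-Gurevich, 2021).
- Preserving a backlog by a stream at full load is the standard device in flow-time lower bounds.

**Our contributions.** All results concern $m\ge2$ machines, known bounds $N$ and $P$, and an oblivious adversary.

1. Even with exact predictions, a deterministic algorithm with a constant multiplicative guarantee pays a constant fraction of $n\tau$. A randomized algorithm with factor $\alpha$ pays an $\Omega(1/\alpha)$ fraction (Theorems 1 and 2).
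2. With constant-factor predictions, holding a random fraction of the jobs attains this trade-off up to polylogarithmic factors (Theorem 3).
3. Without predictions, ratio $P^{1/2+o(1)}\operatorname{polylog}N$ is achievable (Theorem 4). By Theorem 1, the exponent $1/2$ is optimal.

## 2 MODEL AND PRELIMINARIES

**Problem definition.** Job $j$ is released at time $r_j$ and has an unknown size $p_j\in[1,P]$, where $P\ge2$. It may wait centrally. Once started, it can be preempted but must remain on its machine.

The cost ALG is the total flow time $\sum_j(C_j-r_j)$, which is the time integral of the number of unfinished jobs. For a batch it equals the total completion time. OPT is the offline optimum with migration allowed, so $\mathrm{OPT}\ge\sum_jp_j$. The comparison schedules in our lower bounds do not migrate.

**Predictor model.** At time $r_j+\tau$ the algorithm receives $\widehat p_j$ with $p_j\le\widehat p_j\le\mu p_j$. Predictions are *exact* if $\mu=1$. Inference does not occupy the machines. Following Anonymous (2027), let $\kappa=n\tau/\mathrm{OPT}$.

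**Information.** The algorithm knows $m,\tau,\mu,P$ and a bound $N\ge n$. The instance, including its predictions, is fixed before the algorithm draws its random bits.

## 3 THE COST OF FINAL PLACEMENT: THEORY

We first prove the lower bounds, then state the matching upper bounds, and finally combine them.

### 3.1 The Unavoidable Cost of Latency

**Theorem 1 (Randomized lower bound).** *There is a constant $c>0$ such that the following holds for every $m\ge2$ and every sufficiently large integer $R$. For every randomized algorithm there is an instance with exact predictions, sizes in $\{1,R^2\}$, $n\le3mR^4$ and $\kappa\le6R^2$ on which $\mathbb E\,\mathrm{ALG}\ge cR\cdot\mathrm{OPT}$.*

*Proof.* Put $P=R^2$ and $\tau=T=R^4$. Release $m$ jobs at each time $0,\dots,T-1$. Each is independently *long* (size $P$) with probability $1/P$, and otherwise has size 1. Let $\ell$ be the number of long jobs, so $\mathbb E\ell=mR^2$ and $\mathbb E\ell^2\le2m^2R^4$. No prediction arrives before $T$.

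Let $n_i$ be the number of jobs started on machine $i$ before $T$, and put $\Delta=\sum_i(T-n_i)^+$. The continuation depends on $\mathbb E\Delta$ and a small constant $\delta>0$.

*Case 1: $\mathbb E\Delta\ge\delta mR^3$.* By time $T$ the algorithm has done at most $\sum_i\min(n_i,T)=mT-\Delta$ work on unit jobs. At least $\Delta-\ell$ such work remains. Release $m$ unit jobs at each time $T,\dots,2T-1$. The backlog persists, so
$$\mathbb E\,\mathrm{ALG}\ge T\,\mathbb E(\Delta-\ell)=\Omega(mR^7).$$
The comparison schedule runs unit jobs on release and splits the long jobs evenly after time $2T$. Its expected cost is $O(mR^6)$.

*Case 2: $\mathbb E\Delta<\delta mR^3$.* By deferred decisions, we may give each machine an infinite independent sequence of sizes, which it reads as it starts jobs before $T$. Let $\ell_i$ and $\ell_i'$ count the long jobs among the first $T$ and the first $\min(n_i,T)$ terms of sequence $i$. Whether a term is read is independent of its value. Since also $\mathbb E\ell=\mathbb E\sum_i\ell_i$, we have
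$$\mathbb E\sum_i(\ell_i-\ell_i')=\mathbb E\Big(\ell-\sum_i\ell_i'\Big)=\mathbb E\Delta/P .$$

The comparison schedule runs unit jobs on release and finishes the long jobs by $t^*=T+P\lceil\ell/m\rceil$. At that time machine $i$ of the algorithm has at least
$$\big[(P-1)\ell_i'-P\lceil\ell/m\rceil-(T-n_i)^+\big]^+$$
work left. Write $\bar\ell=\sum_i\ell_i/m$. The total remaining work $W$ satisfies
$$W\ge P\sum_i(\ell_i-\bar\ell)^+-P\sum_i(\ell_i-\ell_i')-P\Big(\ell-\sum_i\ell_i'\Big)-\ell-mP-\Delta .$$

The $\ell_i$ are independent binomials with mean $R^2$ and variance $R^2-1$. Jensen's inequality and the central limit theorem give
$$\mathbb E(\ell_i-\bar\ell)^+\ge\tfrac12\mathbb E(\ell_i-R^2)^+\ge c_0R$$
for an absolute constant $c_0>0$. With $\delta=c_0/6$, we obtain $\mathbb EW\ge c_0mR^3-3\mathbb E\Delta-2mR^2=\Omega(mR^3)$.

Starting at $t^*$, release $m$ long jobs every $P$ time units, $T$ times. For a duration $PT$ the algorithm has at least $W/P$ unfinished jobs. Thus $\mathbb E\,\mathrm{ALG}=\Omega(mR^7)$, while the comparison schedule has expected cost $O(mR^6)$.

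In both cases, append a batch of $mR^3$ unit jobs after the comparison schedule finishes. This adds $O(mR^6)$ to its cost and ensures $\mathrm{OPT}\ge mR^6/2$. Every resulting instance has $n\le3mR^4$ and $\kappa\le6R^2$. By averaging, one of them has ratio $\Omega(R)$. □

**Theorem 2 (Deterministic lower bound).** *There is a constant $c>0$ such that the following holds for every $m\ge2$ and every sufficiently large even $R$. For every deterministic algorithm there is an instance with exact predictions, sizes in $\{1,R\}$, $n\le3mR^3$ and $\kappa\le6R$ on which $\mathrm{ALG}\ge cR\cdot\mathrm{OPT}$.*

*Proof.* Put $\tau=R^2$ and $T=R^3$, and mark $\lfloor m/2\rfloor$ machines. Release $m$ jobs at each integer time. A machine is *full* once it has received $R$ long jobs. Declare a job long (size $R$) if it starts before its prediction arrives on a marked machine that is not full. All other jobs have size 1. There are $\ell\le mR/2$ long jobs.

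Stop at the first integer time $t_0$ at which at least half of the marked machines are full, or at $t_0=T$ if that comes first. Undeclared jobs become unit jobs. Let $w$ be the outstanding work of unit jobs.

- If $w\ge mR^2/50$, continue with $m$ unit jobs per step for $T$ steps. Then $\mathrm{ALG}\ge wT$.
- Otherwise, suppose that fewer than half of the marked machines are full. Then $t_0=T$, and on at least $m/6$ machines every unit job waited at least $\tau$. These machines did at least $mT/6-\ell-w$ work on unit jobs, so $\mathrm{ALG}=\Omega(mT\tau)$.
- In the remaining case, at least $m/6$ machines are full and at most $\ell+w$ work has been done on long jobs. At time $t_0+R^2/2$ the algorithm has at least $mR^2/12-\ell-w\ge mR^2/24$ work left, while a balanced schedule has none. From that time, release $m$ long jobs every $R$ time units, $T$ times.

In every case $\mathrm{ALG}=\Omega(mR^2T)$. Running unit jobs on release and long jobs evenly afterwards costs $O(mRT)$. A final batch of $mR^2$ unit jobs preserves this bound and ensures $\mathrm{OPT}\ge mRT/2$. Hence $\kappa\le6R$. □

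**Corollary 1 (Necessary waiting).** *Let $\alpha\ge1$, and suppose an algorithm guarantees $\mathbb E\,\mathrm{ALG}\le\alpha\,\mathrm{OPT}+\beta n\tau$ for every $\tau$. If $N\ge Cm\alpha^4$ and $P\ge C\alpha^2$ for a large absolute constant $C$, then $\beta=\Omega(1/\alpha)$. If the algorithm is also deterministic, then $\beta=\Omega(1)$.*

*Proof.* The two theorems give $\alpha+6\beta R^2\ge cR$ and $\alpha+6\beta R\ge cR$, respectively. Take $R$ to be a sufficiently large constant multiple of $\alpha$. □

### 3.2 Letting Few Jobs Wait

**Theorem 3 (Near-optimal trade-off).** *Fix $\mu\ge1$. For every $\beta\in(0,1]$ there is a randomized algorithm without migration such that*
$$\mathbb E\,\mathrm{ALG}\le O_\mu\!\left(\frac{\log^9(NP)}{\beta}\right)\mathrm{OPT}+\beta n\tau .$$
*Each job is assigned to a machine on release with probability at least $1-\beta$.*

The proofs of Theorems 3 and 4 are in Appendix A. Most jobs go directly to a random machine. The others are held in reserve and later correct the imbalance within their predicted size class. Since predictions are inexact, the imbalance is measured from work actually performed.

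### 3.3 The Price of Having No Predictor

**Theorem 4 (Scheduling without predictions).** *There is a randomized non-clairvoyant algorithm without migration, using no predictions, whose competitive ratio is at most*
$$\sqrt P\cdot2^{O(\sqrt{\log P})}\cdot\log^{10}(2N).$$

Without predictions, the held jobs may all be tiny while the imbalance comes from large jobs. Holding enough tiny jobs to offset even one large job would lose a factor $P$.

Our algorithm offsets only about a $1/\sqrt P$ fraction of each large job, using jobs that arrive just after it. The difficulty is to recognize large jobs before those neighbors have gone. A random set of *scouts* therefore runs at the priority of jobs $\sqrt P$ times smaller. The scouts indicate which reserves to use, and the other jobs carry the standing backlog.

### 3.4 When a Predictor Is Worth Having

**Corollary 2 (Optimal ratios).** *Consider instances with exact predictions and $\kappa\le\kappa_0$, where $\kappa_0\ge1$ is known. Put $\lambda=\min\{\kappa_0,P\}$. The optimal competitive ratios satisfy the following bounds.*

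| | Condition | Lower bound | Upper bound |
|---|---|---|---|
| Deterministic | $N\ge m\lambda^3$ | $\Omega(\lambda)$ | $O(\lambda+\log P)$ |
| Randomized | $N\ge m\lambda^2$ | $\Omega(\sqrt\lambda)$ | $\sqrt\lambda\,2^{O(\sqrt{\log 2\lambda})}\log^{10}(NP)$ |

*The randomized row also holds for every fixed $\mu$.*

*Proof.* Theorems 1 and 2 give the lower bounds. For the randomized upper bound, use Theorem 3 with $\beta=\kappa_0^{-1/2}$ if $\kappa_0\le P$, and Theorem 4 otherwise.

Awerbuch et al. (2002) give a deterministic clairvoyant algorithm without migration whose cost is $O(\log P)\,\mathrm{OPT}$. Running it with every release delayed by $\tau$ gives ratio $O(\log P)+\kappa_0$.

Finally, consider non-preemptive list scheduling. Whenever a machine is idle, at most $mP$ work is outstanding. While all machines are busy, its outstanding work therefore exceeds that of the optimum by at most $mP$. So at most $P(m+n^*(t))$ jobs are waiting, where $n^*(t)$ is the number of unfinished jobs of the optimum. Integrating over these times gives ratio $2P+1$. □

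Up to the stated factors, a predictor improves the worst-case ratio exactly when $\kappa_0<P$.

## 4 CONCLUSION

When placement is final, deterministic scheduling cannot avoid a constant fraction of the latency cost $n\tau$. Randomization reduces the optimal ratio to roughly its square root, with or without a predictor.

Our upper bounds leave lower-order factors and use known bounds on $n$ and the sizes. Tuning Theorem 3 also requires a bound on $\kappa$. We do not determine the optimal dependence on a growing distortion $\mu$, or whether $(N/m)^{1/4}$ is tight when $P$ is unrestricted.

## REFERENCES

Anonymous. When predictions take time: Cost-aware predictor selection for learning-augmented scheduling. Under review at ICLR, 2027.

N. Avrahami and Y. Azar. Minimizing total flow time and total completion time with immediate dispatching. *Algorithmica*, 2007.

B. Awerbuch, Y. Azar, S. Leonardi, and O. Regev. Minimizing the flow time without migration. *SIAM Journal on Computing*, 2002.

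L. Becchetti and S. Leonardi. Nonclairvoyant scheduling to minimize the total flow time on single and parallel machines. *Journal of the ACM*, 2004.

S. Bruchhold, F. Eberle, A. Lindermayr, and M. Skutella. Deterministic nonclairvoyant flow-time scheduling. arXiv:2612.39076, 2026.

C. Chekuri, A. Goel, S. Khanna, and A. Kumar. Multi-processor scheduling to minimize flow time with ε resource augmentation. In *STOC*, 2004.

O. N. Feldheim and O. Gurel-Gurevich. The power of thinning in balanced allocation. *Electronic Communications in Probability*, 2021.

A. Gupta, H. Kaplan, A. Lindermayr, J. Schlöter, and S. Yingchareonthawornchai. Better late than never: Online flow time scheduling with online estimates. arXiv:2609.07402, 2026.

B. Kalyanasundaram and K. Pruhs. Minimizing flow time nonclairvoyantly. *Journal of the ACM*, 2003.

S. Leonardi and D. Raz. Approximating total flow time on parallel machines. *Journal of Computer and System Sciences*, 2007.

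C. Liu, T. Lykouris, J. Shen, and A. Wierman. Sparse predict and demote: Optimal scheduling with minimal size advice. arXiv:2611.10293, 2026.

R. Motwani, S. Phillips, and E. Torng. Nonclairvoyant scheduling. *Theoretical Computer Science*, 1994.

Y. Peres, K. Talwar, and U. Wieder. Graphical balanced allocations and the (1+β)-choice process. *Random Structures & Algorithms*, 2015.

R. Shahout and M. Mitzenmacher. SkipPredict: When to invest in predictions for scheduling. In *NeurIPS*, 2024.

J. N. Tsitsiklis and K. Xu. On the power of (even a little) resource pooling. *Stochastic Systems*, 2012.

## A DEFERRED PROOFS

Assume $m<N$, since otherwise each job can have its own machine. Let $L=\lceil C_0\log(2NP)\rceil$ for a large constant $C_0$. The notations $\lesssim$ and $O(\cdot)$ hide constants that may depend on $\mu$ but not on $C_0$. Thus $O(1/L)$ can be made smaller than any fixed constant.

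### A.1 The Common Framework

Both algorithms have integer parameters $g\ge2$, $h\ge1$ and $K\le L$. Write $x_k=g^k$ and $S=g^h$. We always have $x_K\ge P$.

**Entries.** A job *enters* when it is released. Each entry independently draws a uniform *home* machine, a *role*, and a *multiplier*
$$u=2-\min(Z,L)/L,\qquad \Pr(Z\ge a)=2^{-a}\quad(a=0,1,\dots).$$
The entries with home $i$ form *lane* $i$.

With probability at most $1/4$, the role is that of a *reserve*. Other entries are placed at home at once. A reserve is *held* until it is either *kept* (placed at home) or *returned*. A returned job immediately enters again with fresh draws.

**Stages.** For an entry of size $p$, put $p^{(0)}=0$ and $p^{(k)}=\min(p,ux_k)$. *Stage* $k$ is its work between $p^{(k-1)}$ and $p^{(k)}$. The entry is *$k$-long* if this stage is nonempty, and $\chi_k$ is the indicator of that event. A finished job counts as having completed every stage.

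Each machine has FIFO queues with integer *ranks* and serves the head of a nonempty queue of smallest rank. Jobs with the role *plain* have one queue per stage, and stage $k$ has rank $k$. The rank of a job never decreases.

Simultaneous events are handled one at a time until no action is enabled. We write $s-$ for times just before $s$, at which no action is enabled. For an interval $J$ of consecutive entries, let $\langle w\rangle_J=\frac1m\sum_{e\in J}w_e$.

**Lemma 1 (Concentration).** *With probability at least $1-(2NP)^{-20}$, every job enters at most $L$ times and the following statements hold.*

*(a) Let the weights $w_e\in[0,x]$ be determined by the instance, the earlier draws and the multiplier of $e$. Let $\eta\in(0,1]$, and fix a set of roles of total probability $\pi$. For every lane and interval $J$, the total weight of the lane's entries in $J$ with these roles differs from $\pi\langle w\rangle_J$ by at most*
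$$\eta\pi\langle w\rangle_J+Lx/\eta .$$
*This holds simultaneously for the polynomially many choices used below.*

*(b) Take $\nu$ consecutive $k$-long entries, or $\nu$ consecutive jobs passing through a queue for stage $k$. If their stage-$k$ work totals $w$, then $\nu x_k\lesssim gL(w+x_k)$.*

*Proof.* The number of entries of a job has a geometric tail.

For (a), let $I_e$ indicate that $e$ has the given home and one of the given roles. For $|\theta|\le1$, the conditional expectation of $\exp(\theta I_ew_e/x)$ is at most $\exp((\theta+\theta^2)\pi w_e/(mx))$. Take $\theta=\pm\eta$, apply Markov's inequality, and take a union bound over intervals of the first $NL$ entries.

Part (b) is immediate for $k=1$. For $k>1$, reveal the multipliers in order of entry or of placement, respectively. A multiplier affects nothing before its job is placed. We may ignore the cap on $Z$, which is reached with probability at most $NL2^{-L}$.

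Being $k$-long is then an event $\{Z\ge a\}$. Conditional on it, $Z\ge a+1$ has probability $1/2$, and in that case the stage has length at least $x_{k-1}/L$. By Chernoff and union bounds, at least $\nu/4-O(L)$ of any $\nu$ consecutive jobs have such a stage. □

We work on the event of Lemma 1. Its complement contributes little. In both algorithms, whenever a job is unfinished, either some machine is busy or, in A.2 only, some reserve entered within the last $\tau$ time units. The cost is therefore always at most $n\sum_jp_j$, plus $n\tau$ times the number of entries in A.2. By Cauchy–Schwarz, the complement contributes at most OPT in expectation, plus $n\tau/(2N)$ in A.2.

**Accounts.** Each $k\le K$ has an account with a rate $\gamma=\gamma_k\le1$. Every entry has a *charge* $c$ and a *weight* $\omega$ for this account, with $0\le c\le\omega\le2x_k$. The *quota* of machine $i$ over $J$ is
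$$Q(J)=\frac1m\sum_{e\in J\text{ non-reserve}}(c_e+\gamma\omega_e)-\sum_{e\in J\text{ non-reserve in lane }i}c_e .$$
Apply Lemma 1(a) in every lane, with $\eta=\gamma/8$ for charges and $\eta=1/4$ for weights. This gives
$$\tfrac14\gamma\langle\omega\rangle_J-O(Lx_k/\gamma)\le Q(J)\le2\gamma\langle\omega\rangle_J+O(Lx_k/\gamma).\tag{1}$$
We write $Q$ for the quota over all entries so far.

Kept reserves add specified parts of their work to the machine's *credit* $b$ in this account. Some reserves are *candidates* for the account, and no reserve is a candidate for two accounts. At a *decision*, the algorithm knows $b$ and an estimate $\widehat Q$. It keeps the candidate if $b<\widehat Q$ and returns it otherwise. Let $d$ be the credit that the lane's held candidates would add if kept.

**Lemma 2 (Tracking).** *Let $E\ge Lx_k/\gamma$, and suppose the following.*

- *(Q1) The lane's candidates in any interval $J$ would add at most $2x_k$ each, and at least $2\gamma\langle\omega\rangle_J-O(E)$ in total.*
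- *(Q2) At each decision, $d\ge Q-\widehat Q-O(E)$.*
- *(Q3) At any moment after a decision that used $\widehat Q$, the credit gained since then from non-candidates is at most $Q-\widehat Q+O(E)$. The same holds from the start, with $\widehat Q=0$.*

*Then $-d-O(E)\le b-Q\le O(E)$ at every moment.*

*Proof.* Just after the last decision to keep, $b\le\widehat Q+2x_k$. Now (Q3) gives the upper bound.

Just after the last decision to return, $b+d\ge Q-O(E)$ by (Q2). Every later candidate is kept or still held, so (Q1) and (1) preserve this bound up to $O(E)$.

If there was no such decision, argue from the start. □

Let $X_{ik}$ be the credit of machine $i$ plus the charges of its non-reserves. Then $X_{ik}-(b-Q)$ is the same for all machines. So Lemma 2 compares the amounts of work placed on different machines.

**The invariant.** Fix an optimal schedule, with $n^*(t)$ unfinished jobs at time $t$. For $0\le r\le K$, put $z_r=2Sx_r$ and define:

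- $V_r$: the sum of $\min(\text{remaining size},z_r)$ over the optimum's unfinished jobs, divided by $m$.
- $W_{ir}$: the remaining work of rank at most $r$ on machine $i$.
- $U_{ir}$: the sum of $\min(p,z_r)$ over the held reserves of lane $i$.

For parameters $B\ge4S$ and $H\ge0$, put $A_r=Bx_r+H$ and $G_r=2V_r+A_r$. Both $V_r$ and $G_r$ are nondecreasing in $r$, and both become nonincreasing after division by $x_r$.

At time $t$, the *$r$-period* of machine $i$ starts at the earliest $s\le t$ such that $i$ has work of rank at most $r$ throughout $[s,t)$. It includes all events from time $s$ to the present moment. Any unfinished job of rank at most $r$ on $i$ was placed during this period.

Each algorithm specifies a set $\mathcal K_r$ of accounts and designates some work of plain jobs as *spare*. The work counted by these accounts and the spare work are disjoint parts of the first $z_r$ units of jobs. Let $\Lambda_r$ be the spare work entering all lanes during the period, divided by $m$. We prove
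$$W_{ir}(t)+\tfrac12V_r(s-)+\tfrac12\Lambda_r\le G_r(t).\tag{2}$$

**Lemma 3 (Backlog).** *Suppose that Lemma 2 applies to every account, with $\sum_{k\in\mathcal K_r}E_k\lesssim A_r/L$. Suppose also the following, where $\Delta$ denotes the increase over an $r$-period of machine $i$.*

- *(B1) The work of rank at most $r$ placed on $i$ during the period is at most*
$$\sum_{k\in\mathcal K_r}\Delta X_{ik}+\tfrac12\Lambda_r+U_{ir}(s-)+O(A_r/L).$$
- *(B2) If (2) has held so far for all machines and ranks with its right side doubled, then $U_{ir}\lesssim G_r/L$ for all $i,r$.*

*Then (2) always holds.*

*Proof.* One event raises the left side of (2) by at most $2z_r\le A_r$, and $G_r$ has no downward jumps. It therefore suffices to derive (2) from its doubled version.

Apply Lemma 2 at both ends of the period, and use (B2) to bound the held candidates. Writing $\bar X_k$ for the average over machines,
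$$\sum_{k\in\mathcal K_r}\Delta X_{ik}\le\sum_{k\in\mathcal K_r}\Delta\bar X_k+O\big((G_r(s-)+G_r(t))/L\big).$$

Every job placed during the period was either released during it or held at $s-$. Processing reduces $V_r$ at rate at most 1. Hence
$$\sum_{k\in\mathcal K_r}\Delta\bar X_k+\Lambda_r\le V_r(t)-V_r(s-)+(t-s)+O(G_r(s-)/L).$$

Machine $i$ performed $t-s$ work of rank at most $r$. By (B1),
$$W_{ir}(t)\le V_r(t)-V_r(s-)-\tfrac12\Lambda_r+O\big((G_r(s-)+G_r(t))/L\big),$$
which implies (2). □

### A.2 Proof of Theorem 3

We may assume $\beta\ge1/N$, since list scheduling is $N$-competitive. Let $g=2$ and $K=\lceil\log_2P\rceil$, and let $h$ be minimal with $S\ge16\mu$. Put
$$f=\beta/L^5,\qquad B=L^2/f,\qquad H=L^2f\tau .$$

**Algorithm.** An entry is a reserve with probability $f$ and plain otherwise. Its *type* is the least $k\ge1$ with $\min(\widehat p,P)\le x_k$, so that $x_k/(2\mu)\le p\le x_k$. An entry becomes *mature* after time $\tau$, by which point its type is known.

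Account $k$ has $\gamma=f/4$, with $c=\omega=p$ for type $k$ and zero for other types. Its candidates are the reserves of type $k$. A kept candidate adds its whole size to the credit and has the fixed rank $k-h-1$.

For each stage $a\le k$, take the longest prefix of mature entries whose plain type-$k$ jobs have all completed stage $a$. Compute the quota of that prefix using only the stage-$a$ work of type-$k$ jobs as charge and weight. Let $\widehat Q$ be the sum of these quotas over $a$.

Let $q_k$ be the largest number of unfinished mature plain type-$k$ jobs on any machine. Type $k$ is *congested* if $q_k>L^2A_k/x_k$. A mature candidate is decided as soon as both conditions below hold:

- Its home has no unfinished kept candidate of type $k$, so the credit is known.
- Type $k$ is not congested, or the lane holds more than $Lfq_k$ mature candidates of that type.

**Tracking.** Put $E_k=Lx_k/\gamma+fL^2A_k$. Lemma 1(a) gives (Q1). Non-candidates add no credit, so (Q3) follows from the lower bound in (1), applied to each stage. The additive errors for the stages form a geometric series.

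For (Q2), consider the mature entries beyond the prefix for stage $a$. The first of them, if any, is a plain job that has not completed stage $a$. By FIFO, all later $a$-long plain jobs in its lane are unfinished. By Lemma 1(a), the stage-$a$ work of type $k$ among these mature entries, divided by $m$, is $O(x_a(q_k+L))$. Summing (1) over the stages gives
$$Q-\widehat Q\le2\gamma\langle\omega\rangle_{\text{immature entries}}+O(fx_kq_k)+O(E_k).$$
The immature candidates cover the first term by (Q1). If the type is congested, the mature candidates cover the second term. Otherwise that term is $O(E_k)$. This proves (Q2).

**Condition (B1).** For $r\ge1$, let $\mathcal K_r=\{k:k\le r+h\}$. Plain jobs of larger type have size at least $16x_r$, and we call their first $16x_r$ units spare. For $r=0$, let $\mathcal K_0=\emptyset$ and call the first unit of every plain job spare. In both cases $\sum_{\mathcal K_r}E_k\lesssim A_r/L$.

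Two kinds of work of rank at most $r$ lie outside these accounts.

- For $r\ge1$, each plain job of type above $r+h$ contributes at most $2x_r$. Lane $i$ has at most three times the average number of these jobs, plus $O(L)$. They contribute at most $\frac38\Lambda_r+O(Lx_r)$.
- Kept reserves of type $r+h+1$ contribute, as do those of all smaller types when $r=0$. They were held at $s-$ or entered during the period. They contribute at most $U_{ir}(s-)+O(f\Lambda_r+Lx_r)$.

This proves (B1).

**Condition (B2).** Assume the doubled invariant. A plain type-$k$ job in a stage up to $k-h$ has $\Omega(x_k)$ work left. Lemma 1(b) bounds the queues of its other $h$ possible stages. Therefore
$$q_k\lesssim LG_k/x_k.\tag{3}$$

Let $s$ start the $(k-h-1)^+$-period of machine $i$. The invariant for this period gives $G_k(s-)\lesssim G_k(t)$. The held type-$k$ reserves of the lane fall into three groups.

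- *Mature at $s-$.* No decision was enabled then, and no kept candidate of this type was unfinished. So there are at most $Lfq_k(s-)\lesssim fL^2G_k(t)/x_k$.
- *Immature at $s-$.* The lane's plain type-$k$ entries from the preceding $\tau$ time units have total size at most $\tau+W_{ik}(s-)$. By Lemma 1(a), this group has $O(f(\tau+G_k(t))/x_k+L)$ members.
- *Entered during the period.* Plain jobs of type $k$ carry spare work for this period. By the invariant, this group has $O(fG_k(t)/x_k+L)$ members.

The lane thus holds $O(G_k/(L^2x_k))$ reserves of type $k$. Consequently,
$$U_{ir}\lesssim\sum_k\min(x_k,x_r)\frac{G_k}{L^2x_k}\lesssim G_r/L .$$
This proves (B2), so (2) holds.

**Cost.** The time that reserves spend maturing has expectation at most $2fn\tau$.

For each $i$ and $k$, count the plain jobs in stage $k$ and the kept or held mature reserves of type $k$. By Lemma 1(b) and the preceding bound, their number is
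$$O(LG_k/x_k)=O\big(L(n^*/m+B+H/x_k)\big).$$
This number is zero unless machine $i$ has work of rank at most $k$ or type $k$ is congested. Under congestion, (3) implies $B+H/x_k\lesssim n^*/m$. The total work of rank at most $k$ is $O(\min\{\mathrm{OPT},nx_k\})$.

Integrating and summing over $i$ and $k$ gives
$$O\big(L^2(B\cdot\mathrm{OPT}+Hn)\big)=O(L^9/\beta)\,\mathrm{OPT}+O(\beta n\tau/L).$$
Adding the maturing time and the exceptional event proves the theorem. □

### A.3 Proof of Theorem 4

Let $h=\lceil\sqrt{(\log_2P)/2}\,\rceil$, $g=2^h$ and $K=2h$. Increase $P$ to $S^2=x_K$, which changes it by a factor $2^{O(h)}$. Put
$$D=256^KgKL^2,\qquad f=\frac1{D^2S},\qquad B=D^4S,\qquad H=0 .$$

**Roles.** An entry is a *scout* with probability $1/20$. It is a *$k$-reserve* with probability $f_k=256^{k-K}f$, for each $k\le K$. Otherwise it is plain, which has probability at least $0.9$.

Every role has one queue per stage. A scout in stage $a$ has rank $a-h$. A kept $k$-reserve in stage $a$ has rank $\max(a,k)-h$.

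**Candidates.** A lane is *$(k,x)$-open* if the scouts after its last $k$-long scout have total size less than $x$. If it has no $k$-long scout, count all its scouts. A $k$-reserve is a candidate for account $k$ if its lane is $(k,x_k)$-open when it enters.

A $k$-reserve is *pending* until one of the following happens:

- All earlier scouts in its lane have completed stage $k-1$.
- A run of scouts immediately preceding it in its lane has finished, none of them is $k$-long, and their total size is at least $x_k$.

In either case the algorithm now knows whether it is a candidate. A non-candidate is returned at once.

**Accounts and decisions.** Account $k$ has
$$\gamma_k=f_k/30,\qquad c=p^{(k)}-p^{(k-1)},\qquad\omega=p^{(k)}\chi_k .$$
A kept $k$-reserve adds $p^{(k)}$ to its credit. A kept $k'$-reserve with $k'<k$ adds its stage-$k$ work.

The *$k$-frontier* is the longest prefix of entries whose non-reserves have all completed stage $k$. Its quota is $\widehat Q$. The oldest held $k$-candidate of lane $i$ is decided as soon as both conditions below hold:

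- Machine $i$ has no job of rank at most $k-h$.
- At most $DB$ of the lane's $k$-long scouts lie beyond the frontier and before the candidate.

Enabled decisions with smaller $k$ go first. Under the first condition, the credit, the candidates and the $k$-long scouts of the lane are all known. So the algorithm is non-clairvoyant.

**Supply of candidates.** Fix a lane and an interval $J$. Let $w_e=p^{(k)}$ if this lane is $(k,x_k)$-open when $e$ enters, and $w_e=0$ otherwise.

Consider a $k$-long scout of the lane, other than the first in $J$. If it finds the lane open, then $\omega_e=w_e$. Otherwise, the scouts since the previous $k$-long scout have total $w$-weight at least $x_k\ge\omega_e/2$. Thus, over the lane's scouts in $J$,
$$\sum\omega_e\le2\sum w_e+2x_k.$$
Lemma 1(a) with $\eta=1/2$ gives $\langle w\rangle_J\ge\langle\omega\rangle_J/6-O(Lx_k)$. A further application shows that the candidates would add at least $f_k\langle\omega\rangle_J/12-O(Lx_k)$. This proves (Q1).

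We also need an upper bound. Let $x_k\le x\le P$. A scout that is not $k$-long has size at most $x_k$. Hence, in each run of such scouts, those that find the lane $(k,x)$-open have total size at most $2x$. Use Lemma 1(a) to pass from scouts to reserves. The reserves of the lane that enter in $J$ while it is $(k,x)$-open satisfy
$$\sum\min(p,z)\lesssim f\big\langle(x+\min(p,z))\chi_k\big\rangle_J+fLx+Lz.\tag{4}$$

**Tracking.** Put $E_k=x_k(L/\gamma_k+\gamma_kDB)$, which is $O(D^3Sx_k)$.

At a decision, the entries beyond the frontier and before the candidate have $\langle\omega\rangle\lesssim DBx_k$, by Lemma 1(a). All the lane's candidates from this one onward are held. So (Q1) and (1) give (Q2).

For $k'<k$, the $k'$-frontier contains the $k$-frontier. At a decision for $k$, every $k'$-candidate of the lane within the $k$-frontier has therefore already been decided. Later credit from non-candidates comes only from the interval $J$ beyond that frontier. Since $\sum_{k'<k}f_{k'}\le f_k/255$, this credit is at most
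$$\tfrac2{255}f_k\langle\omega\rangle_J+O(Lx_k)\le\tfrac14\gamma_k\langle\omega\rangle_J+O(Lx_k).$$
Now (1) gives (Q3).

**Condition (B1).** Let $\mathcal K_r=\{1,\dots,r\}$, and call stages $r+1,\dots,r+h$ of plain jobs spare. Then $\sum_{\mathcal K_r}E_k\lesssim A_r/L$.

Jobs held at $s-$ contribute at most $U_{ir}(s-)$. Among the entries of the period, two kinds of work of rank at most $r$ lie outside the accounts.

- *Stages $r+1,\dots,r+h$ of scouts and kept reserves.* These roles have total probability at most $0.1$. By Lemma 1(a), this work is at most $\Lambda_r/3+O(Lz_r)$.
- *The first $r$ stages of $k$-candidates with $r<k\le r+h$.* Apply (4) with $x=z=x_k$, and then Lemma 1(b). Since stage $k$ of plain jobs is spare, this work is $O(fgL\Lambda_r+Lz_r)$ for each $k$.

The sum is at most $\Lambda_r/2+O(A_r/L)$, which proves (B1).

**Condition (B2).** Assume the doubled invariant, and fix a lane $i$ and a moment at time $t$. Call a reserve of the lane *recent* if it entered in either of the following ways:

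- during the $0$-period of machine $i$; or
- for some $a>h$, during the $(a-h)$-period of $i$ while the lane was $(a,P)$-open.

*Step 1: recent reserves have little volume.* Since $p\le Sp^{(h)}$, the entries of the $0$-period have $\langle p\rangle\lesssim S(\Lambda_0+LS)\lesssim SG_0$.

For $a>h$, stage $a$ of plain jobs is spare in the $(a-h)$-period. Lemma 1 shows that the entries of that period have
$$\langle\chi_a\rangle\lesssim gLG_{a-h}/x_a\le gLG_0/S.$$
Apply Lemma 1(a) to the first kind of recent reserve, and (4) with $x=P$ to the second. Over all recent reserves,
$$\sum\min(p,z_r)\lesssim K(fSgLG_0+Lz_r)\lesssim G_r/L.\tag{5}$$

*Step 2: pending reserves are recent.* For a pending $k$-reserve, take the last earlier scout in its lane that has not completed stage $k-1$. Say it is in stage $a$. The scouts between it and the reserve have completed stage $k-1$, so by FIFO none is $a$-long and all have finished. Their total size is less than $x_k$, since the reserve is pending.

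Thus the reserve entered while the lane was $(a,P)$-open, during the $(a-h)^+$-period. The same argument at $t-$ covers a non-candidate that stops pending at time $t$. Reserves entering at time $t$ are recent by definition.

*Step 3: the other held reserves have little volume.* Each is a $k$-candidate, for some $k$, that was already held just before the start $s$ of the $(k-h)^+$-period. At $s-$ the machine had no job of rank at most $k-h$, but no decision was enabled.

Let $J$ be the entries beyond the $k$-frontier at $s-$. It follows that $J$ contains all these candidates and more than $DB$ of the lane's $k$-long scouts.

The first entry of $J$ is a non-reserve, on some machine $i'$, that has not completed stage $k$. So $J$ lies in the $k$-period of $i'$ at $s-$, and no later plain job on $i'$ has begun stage $k$. The invariant bounds their stage-$k$ work through $W_{i'k}$, and it bounds stages $k+1,\dots,k+h$ through $\Lambda_k$. Lemma 1 gives
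$$DBx_k\lesssim\big\langle(x_k+p^{(k+h)})\chi_k\big\rangle_J\lesssim gL\big(V_k(s-)+Bx_k\big).$$
Since $D\ge gL^2$, we conclude that
$$V_k(s-)\ge Bx_k,\qquad\big\langle(x_k+p^{(k+h)})\chi_k\big\rangle_J\lesssim gLV_k(s-).\tag{6}$$

Now use the invariant for the $(k-h)^+$-period of machine $i$.

- If $k\le h$, then $p\le(S/x_k)p^{(k+h)}$ and $V_k(s-)\le x_kV_0(s-)\lesssim x_kG_0(t)$.
- If $k>h$, then $p=p^{(k+h)}$. Since sizes are at most $S^2$, we have $V_k(s-)\le(S/x_{k-h})V_{k-h}(s-)\lesssim SG_0(t)$.

In both cases $\langle(x_k+p)\chi_k\rangle_J\lesssim gLSG_0(t)$. Applying (4) with $x=x_k$ and summing over $k$ gives the same bound as (5). This proves (B2), so (2) holds.

**Cost.** Lane $i$ holds at most $U_{i0}\lesssim G_0$ reserves. For each $k$, machine $i$ has at most one kept $k$-reserve in stages up to $k$. Every other queue for a stage $a$ has rank at most $a$. By Lemma 1(b) and (2), it contains $O(gLG_a/x_a)=O(gLG_0)$ jobs.

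There are $O(K^2)$ queues. The number of unfinished jobs in the lane is therefore
$$O(DG_0)=O\big(D(Sn^*/m+B)\big).$$

If machine $i$ is idle and its lane is nonempty, then it holds a candidate whose decision is not enabled. The argument for (6) gives $V_k\ge Bx_k$ for some $k$. Hence $B\le V_0\lesssim Sn^*/m$. So the term $B$ needs to be paid only while the machine is busy.

The total busy time is $\sum_jp_j\le\mathrm{OPT}$. Integrating, summing over the lanes and adding the exceptional event gives
$$\mathbb E\,\mathrm{ALG}\lesssim D^5S\cdot\mathrm{OPT}\le\sqrt P\cdot2^{O(\sqrt{\log P})}\log^{10}(2N)\cdot\mathrm{OPT}.\qquad□$$
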